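# The Price of Recursive Spectral Partitioning

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much cluster separation is lost when a planted partition is recovered by recursively cutting along the second eigenvector, instead of by projecting on all the informative eigenvectors at once. For a fixed number $k$ of equal clusters, the required squared separation grows by a factor of exactly $\binom{k+1}{3}$. More generally, if each step may use $\ell$ eigenvectors, the factor is the value of a finite geometric extremal problem, and has order $(k/\ell)^3$. The positive result needs no eigengap, sample splitting or cleanup. The standard symmetric model is already a worst case. On that model the recursion has no sharp threshold, and for three clusters we compute its limiting success probability.

## 1 Introduction

In the planted partition model, the vertices of a graph are divided into hidden clusters $T_1,\dots,T_k$, and edges appear independently with probabilities determined by the clusters of their endpoints. Two spectral heuristics are commonly used to find the clusters.

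1. *Projection* embeds the vertices using about $k$ eigenvectors and clusters the resulting points.
2. *Recursive partitioning* embeds the vertices on a line using one eigenvector, cuts the line, and repeats on the pieces.

Dasgupta, Hopcroft, Kannan and Mitra [7] proved that a version of the second heuristic recovers general planted partitions, even though the second eigenvector need not be stable. Their separation condition is worse than those known for projection by a power of $k$, which they did not try to optimize. They also asked, in general terms, when one heuristic outperforms the other.

We ask a quantitative question that does not seem to have been considered. *If each step of the recursion may look at only $\ell$ eigenvectors, exactly how much more separation does it need?* It is not clear that any more is needed. A step only has to find one correct cut, and later steps compute new eigenvectors.

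We show that there is a price, and we compute it. Measure squared separation in units of what projection needs. Then the recursion with one eigenvector needs
$$\binom{k+1}{3}=1,\ 4,\ 10,\ 20,\ \dots\qquad\text{for }k=2,3,4,5,\dots$$
Above this value, cutting at the gaps of the eigenvector recovers every planted partition with equal clusters. Below it, there are instances in which every way of thresholding the eigenvector breaks a cluster. With $\ell$ eigenvectors the price is $\Theta((k/\ell)^3)$. It equals $1$ at $\ell=k-1$, and omitting just one of these eigenvectors more than doubles it.

The proof of the positive result never locates the eigenvectors. It shows that, wherever they point, each cluster is mapped onto a well-filled ellipsoid. It then finds a cut across which the embedding shrinks no distance between cluster centers by more than an explicit factor. Since this holds pair by pair, we retain a feature of [7]: two clusters need only be separated relative to their own variances.

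We also examine the symmetric model, in which all clusters look alike. There the instability of the second eigenvector decides the outcome. With three clusters, at twice the separation needed by projection, the recursion succeeds with probability tending to $1/2$.

## 2 Model

Cluster $T_r$ has $n_r$ vertices, $n=\sum_r n_r$, and $n_{\max}\le\beta n_{\min}$ for a constant $\beta$. Except where stated otherwise, $k\ge2$ is fixed and $n\to\infty$. A *supercluster* is a nonempty union of clusters. A partition *respects* the clusters if its parts are superclusters.

Let $B$ be a symmetric $k\times k$ matrix of probabilities, which may depend on $n$. Put $A_{xy}=B_{rs}$ for $x\in T_r$, $y\in T_s$. The input $\widehat A$ is a symmetric $0/1$ matrix with mean $A$ and independent entries on and above the diagonal. Let $W=\widehat A-A$, and write $A_x,W_x$ for columns. Define
$$\sigma_{rs}^2=B_{rs}(1-B_{rs}),\qquad \sigma_r=\max_s\sigma_{rs},\qquad \rho_r=\sigma_r\sqrt{2\log n},$$
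and let $\Delta_{rs}=\|A_x-A_y\|$ for $x\in T_r$, $y\in T_s$. The $n\times k$ matrix $G$ has columns $\mathbf 1_{T_r}/\sqrt{n_r}$, and vectors in its range are *block vectors*. "With high probability" (w.h.p.) means with probability $1-o(1)$.

**Separation Condition.** The model is *$t$-separated* if $\sigma_r^2\ge\log^2n/n$ for all $r$, and for all $r\ne s$,
$$\Delta_{rs}^2\ \ge\ 2t\,(\sigma_r+\sigma_s)^2\log n\ =\ t\,(\rho_r+\rho_s)^2.$$

The threshold for $t$ is a geometric constant. For points $\mathbf f_1,\dots,\mathbf f_k\in\mathbb R^\ell$ with mean $\bar{\mathbf f}$, let
$$\Sigma(\mathbf f)=\sum_r(\mathbf f_r-\bar{\mathbf f})(\mathbf f_r-\bar{\mathbf f})^T,\qquad \operatorname{gap}(\mathbf f)=\max_{\emptyset\ne I\subsetneq[k]}\ \min_{r\in I,\ s\notin I}\|\mathbf f_r-\mathbf f_s\|.$$
Thus $\operatorname{gap}(\mathbf f)$ is the length of the longest edge of a minimum spanning tree. For $1\le\ell\le k-1$, define
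$$\kappa(k,\ell)=\max\{\,2\lambda_{\min}(\Sigma(\mathbf f)):\ \operatorname{gap}(\mathbf f)\le1\,\}.\tag{1}$$

Section 4 describes a recursive algorithm $\textbf{Cluster}_\ell$ that uses at most $\ell$ eigenvectors per step and is given none of the model parameters. Our aim is to prove the following two theorems.

**Theorem 1.** *Fix $1\le\ell\le k-1$ and $t>0$.*

*(a) If $t>\beta\,\kappa(k,\ell)$, then on every $t$-separated model $\mathbf{Cluster}_\ell$ outputs exactly $T_1,\dots,T_k$ w.h.p.*

*(b) Suppose $t<\kappa(k,\ell)$, $k\mid n$, and $4\log^2n/n\le p\le1/2$. There is a $t$-separated model with equal clusters and all $B_{rs}=(1+o(1))p$ on which w.h.p. $\mathbf{Cluster}_\ell$ makes no split. Moreover, w.h.p. every partition into two or more superclusters has two parts whose convex hulls share an interior point in the $\ell$-dimensional spectral embedding.*

The last assertion shows that the failure is not caused by our splitting rule. No hyperplane cut, sign pattern or Voronoi partition of the embedding gives a correct first step. In particular, $k$-means does not.

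**Theorem 2.** *We have $\frac1{10}(k/\ell)^3\le\kappa(k,\ell)\le16\,(k/\ell)^3$. Furthermore,*
$$\kappa(k,1)=\binom{k+1}3,\qquad \kappa(k,k-2)=\frac{2(k-1)}{k-2}\ \ (k\ge3),\qquad \kappa(k,k-1)=1.$$

## 3 Related Work

The closest work is [7]. For equal clusters it assumes $\Delta_{rs}^2\ge Ck^6(\sigma_r+\sigma_s)^2\log n$ and $\sigma_r^2\ge\log^6n/n$. It uses fresh rows at each step, and combines many approximate cuts through a correlation graph. We take from it the centered matrix and the idea of cutting at a gap. Its Lemma 7 also observes that a centered unit vector in $\mathbb R^k$ has a gap of order $k^{-3/2}$, which is the bound $\kappa(k,1)=O(k^3)$.

Later analyses of recursive spectral partitioning, by Balakrishnan et al. [4], Li et al. [13] and Lei, Li and Lou [12], assume that the probabilities come from a binary tree. The relevant population eigenvector is then simple and takes two values. Under that assumption [12] reaches logarithmic degrees, which we do not treat.

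Projection was analyzed by McSherry [15] and Vu [17], and Zhang [18] found its sharp error exponent. Abbe, Fan, Wang and Zhong [1] showed that one eigenvector attains the exact recovery threshold for two symmetric clusters, in agreement with $\kappa(2,1)=1$. Macgregor and Sun [14] use fewer than $k$ eigenvectors, without recursion, when the clusters form a suitable pattern. Algorithms that return to the graph to repair an approximate partition can reach the information-theoretic limit [2]. Our lower bounds concern cuts read from the embedding, and do not cover such repairs or the cleanup phase of [7].

As practical methods, recursive splitting along a principal direction is due to Boley [6], and a version that cuts at gaps appears in [3]. Hendrickson and Leland [10] use two or three eigenvectors per step. Our entrywise estimates combine a series expansion, as in [8], with the leave-one-out method, as in [1].

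## 4 Algorithm

### 4.1 Algorithm Sketch

Let $S$ be the current set of vertices, and let $\Pi$ be the coordinate projection on $S$. Put
$$J=\Pi-\mathbf 1_S\mathbf 1_S^T/|S|,\qquad M=\widehat AJ.$$
Let $\lambda_1\ge\lambda_2\ge\cdots$ be the singular values of $M$, with right and left singular vectors $\mathbf u_j,\mathbf v_j$. Ties may be broken arbitrarily. As in [7], centering removes the trivial direction, so $\mathbf u_1$ plays the role of the second eigenvector.

Set $\gamma=(\log n)^{-1/5}$ and $\Lambda=\lambda_1/\sqrt n$. Let $d$ be the number of $j\le\ell$ with $\lambda_j\ge\gamma\lambda_1$, and embed $x\in S$ at
$$\Phi(x)=(\lambda_1\mathbf u_1(x),\dots,\lambda_d\mathbf u_d(x)).$$
The *link graph* joins $x$ and $y$ when $\|\Phi(x)-\Phi(y)\|\le\gamma\Lambda$. We recurse on its components. For $\ell=1$, this just sorts $\mathbf u_1$ and cuts at every gap wider than $\gamma/\sqrt n$. We declare $S$ to be a single cluster if
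$$\|M\|_F^2\ge\gamma n\lambda_1^2.\tag{2}$$

Lemmas 5 to 9 show that the image of $T_r$ fills a convex set of radius at most about $\rho_r$, so no cluster is ever broken. Lemmas 10 and 11 show that the link graph is disconnected whenever $S$ contains two clusters.

### 4.2 Proof

Call a $k\times\ell$ matrix $F$ a *frame* if $F^TF=I$ and $F^T\mathbf 1=0$. Write $\operatorname{gap}(F)$ for the gap of its rows, and $J_k=I-\mathbf 1\mathbf 1^T/k$.

**Fact 3.** *We have $\kappa(k,\ell)=2/\min_F\operatorname{gap}(F)^2$, where $F$ ranges over frames. Also $\kappa(k,\ell)\ge1=\kappa(k,k-1)$, and $\kappa(k,\ell)$ is nondecreasing in $k$.*

*Proof.* The rows of a frame have $\Sigma=I$. Conversely, centering a configuration and applying $\Sigma^{-1/2}$ gives a frame, and multiplies distances by at most $\lambda_{\min}(\Sigma)^{-1/2}$. This proves the formula. Since $FF^T\preceq J_k$, rows are at distance at most $\sqrt2$, with equality if $\ell=k-1$. Finally, repeating a point does not increase the gap or decrease $\Sigma$. □

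We use the following bound [5, Corollary 3.12 and Remark 3.13].

**Lemma 4.** (Bandeira, van Handel) *Let $X$ be a symmetric $n\times n$ matrix whose entries on and above the diagonal are independent, centered, bounded by $1$, and of variance at most $\sigma^2$. For an absolute constant $C$ and all $y\ge0$,*
$$\Pr\big[\|X\|>C(\sigma\sqrt n+y)\big]\le ne^{-y^2}.$$

For a supercluster $S$, let $h$ be the number of its clusters, and let $\sigma,\rho$ be the maxima of $\sigma_r,\rho_r$ over them. Let $X$ be obtained from $W$ by zeroing the entries with neither index in $S$. Then $X\Pi=W\Pi$, and the entries of $X$ have variance at most $\sigma^2$.

The next two lemmas allow $k$ to grow. Put $L=k+\log n$ and assume only that $\sigma_r\sqrt n\ge L/2$ for all $r$. Constants in these two lemmas depend only on $\beta$. By Lemma 4 with $y=2\sqrt L$, w.h.p. every supercluster satisfies
$$\|X\|\le R:=C_0\,\sigma\sqrt n.$$
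We take $C_0\ge2$, so that $R\ge L$. Define $P_{2i}=(\Pi X^2)^i$ and $P_{2i+1}=(\Pi X^2)^i\,\Pi X$.

**Lemma 5.** *There is a constant $C_1\ge3$ such that w.h.p., for all superclusters $S$, all $j\ge1$ and all block vectors $\mathbf g$,*
$$\|P_j\mathbf g\|_\infty\le(C_1R)^j\sqrt{L/n}\ \|\mathbf g\|.$$

*Proof.* For $j\ge\log n$ this follows from $\|P_j\|\le R^j$. Let $j<\log n$. At the cost of a factor $2$, we may take $\mathbf g$ from a $\frac12$-net of the unit block vectors, of size at most $5^k$.

Write $P_j=D_jX\cdots D_1X$ with each $D_i\in\{I,\Pi\}$. Let $\mathbf g_0=\mathbf g$ and $\mathbf g_i=D_iX\mathbf g_{i-1}$. For each vertex $x$, define $\mathbf g_i^{(x)}$ in the same way after zeroing coordinate $x$ of $\mathbf g$ and row and column $x$ of $X$. This vector vanishes at $x$ and is independent of the column $X_x$. By Bernstein's inequality, with probability at least $1-2e^{-5L}$,
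$$|\langle X_x,\mathbf g_i^{(x)}\rangle|\le C\big(\sigma\sqrt L\,\|\mathbf g_i^{(x)}\|+L\,\|\mathbf g_i^{(x)}\|_\infty\big).$$
There are $O(10^kn\log^2n)$ choices of $S,\mathbf g,x,i,j$, so w.h.p. this holds for all of them.

Let $\varepsilon_i=\max_x\|\mathbf g_i-\mathbf g_i^{(x)}\|$. Since $\mathbf g_i^{(x)}(x)=0$, we have $\|\mathbf g_i\|_\infty\le\varepsilon_i$, and hence $\|\mathbf g_i^{(x)}\|_\infty\le2\varepsilon_i$. Also $\|\mathbf g_i^{(x)}\|\le R^i$. Now
$$\mathbf g_{i+1}-\mathbf g_{i+1}^{(x)}=D_{i+1}\Big(X(\mathbf g_i-\mathbf g_i^{(x)})+\langle X_x,\mathbf g_i^{(x)}\rangle\,\mathbf e_x\Big),$$
so $\varepsilon_{i+1}\le C'R\,(\varepsilon_i+R^i\sqrt{L/n})$. As $\varepsilon_0\le n_{\min}^{-1/2}\le\sqrt{\beta L/n}$, the claim follows by induction. □

This gives an entrywise description of any singular vector above the noise level, whether or not it is stable.

**Lemma 6.** *Let $\lambda\ge2C_1R$ be a singular value of $M$ with unit singular vectors $\mathbf u,\mathbf v$. On the events above, there are block vectors $\mathbf a,\mathbf b$ with $\|\mathbf a-\mathbf u\|,\|\mathbf b-\mathbf v\|\le R/\lambda$ such that, for all $x\in S$,*
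$$\lambda\mathbf u(x)=\lambda\mathbf a(x)+\langle W_x,\mathbf b\rangle+O\big(\sigma\sqrt L\cdot R/\lambda\big),\qquad\langle W_x,\mathbf b\rangle=O(\sigma\sqrt L).$$

*Proof.* We have $\lambda\mathbf u=J\widehat A\mathbf v$, so $J\mathbf u=\mathbf u$ and $\lambda\mathbf v=A\mathbf u+X\mathbf u$. Also $J\widehat A\mathbf v$ differs from $\Pi X\mathbf v$ by a block vector. Thus
$$\mathbf a=\mathbf u-\Pi X\mathbf v/\lambda,\qquad\mathbf b=\mathbf v-X\mathbf u/\lambda$$
are block vectors within $R/\lambda$ of $\mathbf u$ and $\mathbf v$. Substituting these equations into each other repeatedly gives
$$\mathbf u=\mathbf a+\lambda^{-1}P_1\mathbf b+\lambda^{-2}P_2\mathbf a+\lambda^{-3}P_3\mathbf b+\cdots.$$
Here $(P_1\mathbf b)(x)=\langle W_x,\mathbf b\rangle$. Apply Lemma 5 and sum the geometric series. □

For the rest of this section, $k$ is fixed and the model is $t$-separated for some constant $t>0$. Constants may depend on $k,\beta,t$, and we work on the intersection of the high-probability events established so far. Put $\tau=(\log n)^{-1/4}$. Then $\tau=o(\gamma)$ and $\sigma_r=O(\tau^2\rho_r)$.

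We next find the shape of the noise. Define
$$Z_x=G^TW_x\in\mathbb R^k,\qquad E_r=\big\{(\sigma_{r1}y_1,\dots,\sigma_{rk}y_k):\ \|\mathbf y\|\le\sqrt{2\log n}\big\}.$$

**Lemma 7.** *W.h.p., for every $r$, the Hausdorff distance between $\{Z_x:x\in T_r\}$ and $E_r$ is $O(\tau\rho_r)$.*

*Proof.* Since $\log n/\sqrt n\le\sigma_r$, Bernstein's inequality shows that w.h.p.
$$Z_x(s)=O(\sigma_{rs}\sqrt{\log n}+\sigma_r)$$
for all $x\in T_r$ and all $s$. Coordinates with $\sigma_{rs}<\tau\sigma_r$ are therefore $O(\tau\rho_r)$ in both sets, and we discard them.

On the other coordinates put $Y_x(s)=Z_x(s)/\sigma_{rs}$, which is w.h.p. $O(\sqrt{\log n})$ for all $x$. For fixed $x$, these are standardizations of independent binomials, each with variance $V=\Omega(\log^{3/2}n)$. By Stirling's formula, such a binomial takes a given integer value at distance $y\sqrt V\le V/2$ from its mean with probability
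$$(2\pi V)^{-1/2}\exp\big(-y^2/2+O((1+y^3)/\sqrt V)\big).$$
Hence a unit cube with center $\mathbf y=O(\sqrt{\log n})$ contains $Y_x$ with probability
$$\exp\big(-\|\mathbf y\|^2/2+O(\tau\log n)\big).\tag{3}$$

Tile space with unit cubes. Only polylogarithmically many are relevant. For a large constant $K$, (3) is at most $e^{-\tau\log n}/n$ when $\|\mathbf y\|\ge(1+K\tau)\sqrt{2\log n}$. So w.h.p. all these cubes are empty, and every $Z_x$ is within $O(\tau\rho_r)$ of $E_r$.

For the converse, fix $I\subset T_r$ of size $\lfloor n/\log n\rfloor$. For $x\in I$, let $Y'_x(s)$ be the standardized number of edges from $x$ to $T_s\setminus I$. The vectors $Y'_x$ are independent and also satisfy (3). When $\|\mathbf y\|\le(1-K\tau)\sqrt{2\log n}$, (3) is at least $e^{\tau\log n}/n$. So w.h.p. each of these cubes contains some $Y'_x$. Finally, $Y_x$ and $Y'_x$ can differ only in coordinate $r$, where
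$$Z_x(r)=\sqrt{1-|I|/n_r}\ \sigma_{rr}Y'_x(r)+n_r^{-1/2}\sum_{x'\in I}W_{xx'}.$$
The square root is $1-O(1/\log n)$. By Bernstein's inequality, w.h.p. the last term is $O(\sigma_r)$ for all $x\in I$. □

For distinct clusters in $S$, let $\mathbf z_{rs}=\mathbf 1_{T_r}/n_r-\mathbf 1_{T_s}/n_s$. Then $J\mathbf z_{rs}=\mathbf z_{rs}$, $\|\mathbf z_{rs}\|^2\le2/n_{\min}$, and
$$\|M\mathbf z_{rs}\|\ge\Delta_{rs}-R\|\mathbf z_{rs}\|\ge\sqrt t\,(\rho_r+\rho_s)-O(\sigma).\tag{4}$$

**Lemma 8.** *W.h.p., a supercluster satisfies (2) if and only if $h=1$. If $h\ge2$, then $\Lambda=\Omega(\rho)$, $R/\lambda_d=o(\tau)$ and $d\le h-1$.*

*Proof.* Since $AJ$ has rank at most $h-1$, we have $\lambda_h\le R$.

If $h=1$, then $M=XJ$ and $\|M\|_F^2\ge\|X\Pi\|_F^2-R^2$. The first term on the right is a sum of independent variables in $[0,2]$ with total mean $\Omega(\sigma^2n^2)$. So w.h.p. $\|M\|_F^2=\Omega(nR^2)$, and (2) holds.

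If $h\ge2$, apply (4) with $\rho_r=\rho$ to get $\Lambda=\Omega(\rho)$. Thus $R/\lambda_1=O(\tau^2)$ and $R/\lambda_d=O(\tau^2/\gamma)=o(\tau)$, which forces $d<h$. Also $\|M\|_F^2\le k\lambda_1^2+nR^2=O(n\lambda_1^2/\log n)$, so (2) fails. □

From now on $h\ge2$. Let $\mathbf c_r$ be the mean of $\Phi$ over $T_r$.

**Lemma 9.** *There is a $k\times d$ matrix $Q$ with $Q^TQ=I+O(\tau)$ such that, for each $T_r\subseteq S$, the set $\Phi(T_r)$ is within Hausdorff distance $O(\tau\rho)$ of $K_r=\mathbf c_r+Q^TE_r$. Consequently, in the link graph:*

*(i) each cluster lies in one component;*

*(ii) if $K_r\cap K_s\ne\emptyset$, then $T_r$ and $T_s$ lie in the same component;*

*(iii) if $\|\mathbf c_r-\mathbf c_s\|\ge\rho_r+\rho_s+2\gamma\Lambda$, then no edge joins $T_r$ to $T_s$.*

*Proof.* Apply Lemma 6 to $\lambda_1,\dots,\lambda_d$, and write $(\mathbf b_1,\dots,\mathbf b_d)=GQ$. Each $\mathbf b_j$ is within $o(\tau)$ of $\mathbf v_j$, so $Q^TQ=I+O(\tau)$. On $T_r$, the point $\Phi(x)$ equals a constant plus $Q^TZ_x+O(\tau\rho)$. The mean of $Z_x$ over $T_r$ has norm at most $R/\sqrt{n_r}=O(\sigma)$, so that constant is $\mathbf c_r+O(\tau\rho)$. Lemma 7 gives the first claim.

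Since $\tau\rho=o(\gamma\Lambda)$, any segment in the convex set $K_r$ can be followed by a path in the link graph. This proves (i) and (ii). For (iii), note that $\Phi(T_r)$ lies within $\rho_r+O(\tau\rho)$ of $\mathbf c_r$. □

The next lemma is where $\kappa$ enters.

**Lemma 10.** *For each $1\le i\le d$, the clusters in $S$ can be divided into two nonempty groups so that, for all $r,s$ in different groups,*
$$\|\mathbf c_r-\mathbf c_s\|^2\ge\frac{1-o(1)}{\beta\,\kappa(h,i)}\,\|M\mathbf z_{rs}\|^2\qquad\text{and}\qquad\|\mathbf c_r-\mathbf c_s\|=\Omega(\lambda_i/\sqrt n).$$

*Proof.* Let $\mathbf f_r\in\mathbb R^i$ be the mean of $(\mathbf u_1(x),\dots,\mathbf u_i(x))$ over $T_r$. These singular vectors are orthonormal, sum to zero, and are within $o(1)$ of block vectors. Hence $\sum_r n_r\mathbf f_r=0$ and $\sum_r n_r\mathbf f_r\mathbf f_r^T=I-o(1)$. Therefore
$$n_{\max}\Sigma(\mathbf f)\succeq\sum_rn_r(\mathbf f_r-\bar{\mathbf f})(\mathbf f_r-\bar{\mathbf f})^T\succeq\sum_rn_r\mathbf f_r\mathbf f_r^T\succeq(1-o(1))I.$$
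By (1), there is a division into two groups across which
$$\|\mathbf f_r-\mathbf f_s\|^2\ge\frac{2-o(1)}{n_{\max}\,\kappa(h,i)}.\tag{5}$$

Fix such a pair, and put $\omega_j=\langle\mathbf u_j,\mathbf z_{rs}\rangle^2$ for $1\le j\le n$. The $\lambda_j$ are nonincreasing, so the $\omega$-weighted average of $\lambda_j^2$ over $j\le i$ is at least the weighted average over all $j$. Thus
$$\|\mathbf c_r-\mathbf c_s\|^2\ge\sum_{j\le i}\lambda_j^2\omega_j\ge\frac{\sum_{j\le i}\omega_j}{\sum_j\omega_j}\sum_j\lambda_j^2\omega_j=\frac{\|\mathbf f_r-\mathbf f_s\|^2}{\|\mathbf z_{rs}\|^2}\,\|M\mathbf z_{rs}\|^2.$$
Also $\sum_{j\le i}\lambda_j^2\omega_j\ge\lambda_i^2\|\mathbf f_r-\mathbf f_s\|^2$. Both claims now follow from (5). □

The cut must also be wide compared with the link distance. This needs some care when the clusters have very different variances.

**Lemma 11.** *If $t>\beta\,\kappa(h,\min\{\ell,h-1\})$, then the link graph is disconnected.*

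*Proof.* We find a division of the clusters across which Lemma 9(iii) applies. Lemma 10 with $i=1$ gives one with all cross distances at least $c\Lambda$, for a constant $c>0$. This suffices if $\rho\le c\Lambda/4$. So assume $\Lambda=\Theta(\rho)$.

Suppose first that $\lambda_\ell\ge\sqrt\gamma\,\lambda_1$. Then $\ell=d\le h-1$. Apply Lemma 10 with $i=\ell$. By (4), for a constant $\eta>0$, every cross pair has $\|\mathbf c_r-\mathbf c_s\|\ge(1+\eta)(\rho_r+\rho_s)-O(\sigma)$. Hence
$$\|\mathbf c_r-\mathbf c_s\|-\rho_r-\rho_s\ge\frac{\eta}{1+\eta}\|\mathbf c_r-\mathbf c_s\|-O(\sigma)=\Omega(\sqrt\gamma\,\Lambda),$$
which exceeds $2\gamma\Lambda$.

Otherwise $\lambda_{d+1}<\sqrt\gamma\,\lambda_1$. Then every pair satisfies
$$\|\mathbf c_r-\mathbf c_s\|\ge\|M\mathbf z_{rs}\|-\lambda_{d+1}\|\mathbf z_{rs}\|\ge\sqrt t\,(\rho_r+\rho_s)-o(\rho).$$
Since $t>1$, it suffices to separate one cluster with $\rho_r=\rho$ from all the others. □

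### 4.3 Final Algorithm

The following procedure is first called on the whole vertex set.

**Algorithm 1** $\textbf{Cluster}_\ell(S)$

1. Form $M=\widehat AJ$. If (2) holds, output $S$ and return.
2. Compute $\Phi$ and the link graph.
3. If the link graph is connected, output $S$. Otherwise call $\textbf{Cluster}_\ell$ on each component.

*Proof of Theorem 1(a).* The lemmas hold for all superclusters simultaneously, so it does not matter that the recursion chooses $S$ from the data. By Lemma 8, step 1 outputs a supercluster exactly when it is a cluster. Fact 3 gives $\kappa(h,\min\{\ell,h-1\})\le\kappa(k,\ell)$. So by Lemmas 9(i) and 11, every other supercluster is split into smaller superclusters. □

## 5 Tightness

### 5.1 Hard instances

When all the variances agree, the ellipsoids are balls, and the outcome of a step can be read from their centers.

**Lemma 12.** *In the setting of Lemma 9, let $S$ be the whole vertex set. Suppose that all $\sigma_{rs}=(1+o(1))\sigma$ and that $\Lambda=O(\rho)$. Fix $\eta>0$.*

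*If $\operatorname{gap}(\mathbf c)\ge(2+\eta)\rho$, the link graph is disconnected. If $\operatorname{gap}(\mathbf c)\le(2-\eta)\rho$, it is connected, and every partition into two or more superclusters has two parts whose images have convex hulls with a common interior point.*

*Proof.* The first claim is Lemma 9(iii). For the second, $K_r$ contains a ball of radius $(1-o(1))\rho$ about $\mathbf c_r$. So does the convex hull of $\Phi(T_r)$, whose support function is within $O(\tau\rho)$ of that of $K_r$. The interiors of these balls meet along every edge of a minimum spanning tree of the centers. Lemma 9(ii) gives connectivity, and any partition as in the statement separates the ends of some tree edge. □

*Proof of Theorem 1(b).* Write $\kappa=\kappa(k,\ell)$ and $m=n/k$. Take a frame $F$ with $\operatorname{gap}(F)^2=2/\kappa$. Choose $t'>t$ and $\eta>0$ with $(1+\eta)^2t'<\kappa$, and let
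$$B=p\,\mathbf 1\mathbf 1^T+\alpha\,(I+\eta FF^T),\qquad \alpha=\sqrt{4t'p(1-p)\log n/m}.$$
Since $\alpha=o(p)$, all variances are $(1+o(1))p(1-p)$, and $m\alpha^2=(2t'+o(1))\rho^2$. As $\Delta_{rs}^2\ge2m\alpha^2$, the model is $t$-separated for large $n$.

At the first call, $AJ=m\alpha\,G(J_k+\eta FF^T)G^T$. Its top $\ell$ singular values equal $(1+\eta)m\alpha$, and the others are at most $m\alpha$. The noise has norm at most $R=o(m\alpha)$. By the perturbation theorems of Weyl and Wedin, $\lambda_j=(1+\eta+o(1))m\alpha$ for $j\le\ell$, and $(\mathbf u_1,\dots,\mathbf u_\ell)$ is within $o(1)$ of $GF$ times an orthogonal matrix. Thus $d=\ell$, $\Lambda=O(\rho)$, and
$$\operatorname{gap}(\mathbf c)^2=(1+\eta+o(1))^2\,m\alpha^2\operatorname{gap}(F)^2=\Big(\frac{(1+\eta)^2t'}{\kappa}+o(1)\Big)\,4\rho^2.$$
Lemma 12 completes the proof. □

### 5.2 The value of the constant

*Proof of Theorem 2.* The case $\ell=k-1$ is in Fact 3.

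For $\ell=1$, sort the points. If their gap is at most $1$, then $|f_r-f_s|\le|r-s|$, so
$$\Sigma(f)=\frac1k\sum_{r<s}(f_r-f_s)^2\le\frac1k\sum_{r<s}(r-s)^2=\frac{k^3-k}{12}.$$
Equality holds for $f_r=r$. Hence $\kappa(k,1)=(k^3-k)/6$.

For $\ell=k-2$, frames correspond to unit vectors $\mathbf y\perp\mathbf 1$ through $FF^T=J_k-\mathbf y\mathbf y^T$. Rows $r,s$ are at squared distance $2-(y_r-y_s)^2$. Since $\sum_{r<s}(y_r-y_s)^2=k$, every spanning tree has an edge with $(y_r-y_s)^2\le k/(k-1)$. So $\operatorname{gap}(F)^2\ge(k-2)/(k-1)$. A star attains this for $\mathbf y\propto(k-1,-1,\dots,-1)$.

For the general lower bound, use the frame $F_{rj}=\sqrt{2/k}\,\cos(\pi j(r-\frac12)/k)$. Consecutive rows are at squared distance at most $\sum_{j\le\ell}2\pi^2j^2/k^3\le2\pi^2\ell^3/k^3$. Thus $\kappa(k,\ell)\ge(k/\ell)^3/\pi^2$.

For the upper bound we adapt a tree-cutting argument that Friedlander [9] used for eigenvalues of metric graphs. Let $F$ be a frame with gap $b$, and take a rooted spanning tree whose edges have length at most $b$. Let $j=\lceil\ell/2\rceil$. Repeatedly mark a deepest vertex whose remaining subtree has more than $k/(j+1)$ vertices, and delete that subtree. This marks between $1$ and $j$ vertices. Removing the marked vertices from the original tree leaves components of size at most $k/(j+1)$. So every vertex is within $k/(j+1)$ edges of a marked one.

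Consider the vectors in the span of $\mathbf 1$ and the columns of $F$ that vanish at the marked vertices. They form a space of dimension at least $\ell+1-j$. Let the columns of $H$ be an orthonormal basis of it. Since $HH^T\preceq FF^T+\mathbf 1\mathbf 1^T/k$, distances between rows of $H$ are at most the corresponding distances in $F$. The marked rows of $H$ are zero, so
$$\ell+1-j\le\|H\|_F^2\le k\Big(\frac{bk}{j+1}\Big)^2.$$
Hence $b^2\ge\ell^3/(8k^3)$, and $\kappa(k,\ell)\le16(k/\ell)^3$. □

## 6 Many clusters

If we give up the sharp constant, the argument for one eigenvector allows $k$ to grow with $n$. It replaces the factor $k^6\log n$ of [7] by $k^3(k+\log n)$.

**Theorem 13.** *There is an absolute constant $C$ with the following property. Suppose the clusters have equal size, $L=k+\log n$, all $\sigma_r^2\ge L^2/n$, and $\Delta_{rs}^2\ge Ck^3(\sigma_r+\sigma_s)^2L$ for $r\ne s$. Recursively cut each set with more than $n/k$ vertices at the widest gap of $\mathbf u_1$. Then w.h.p. the result is the planted partition.*

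*Proof.* Let $S$ be a supercluster with $h\ge2$. For large $C$, the first inequality in (4) gives
$$\lambda_1\ge\tfrac12\sqrt C\,k\sigma\sqrt{nL}\ge2C_1R.$$
By Lemma 6, the values of $\lambda_1\mathbf u_1$ on each cluster lie in an interval of length $w=C_2\sigma\sqrt L$, where $C_2$ is absolute. The cluster means $f_r$ of $\mathbf u_1$ sum to zero, and $(n/k)\sum_r f_r^2\ge1-(R/\lambda_1)^2\ge\frac12$. Since $\kappa(h,1)\le k^3/6$, we get $\operatorname{gap}(f)^2\ge6/(nk^2)$.

Thus $\lambda_1\operatorname{gap}(f)\ge\sqrt C\sigma\sqrt L>3w$. The widest gap of $\lambda_1\mathbf u_1$ therefore exceeds $w$, and cannot separate two vertices of one cluster. □

By Theorem 1(b), the term $k^3\log n$ cannot be replaced by $o(k^3)\log n$.

## 7 Symmetric Graphs

### 7.1 Model

The instances of Section 5 were built to steer the eigenvectors. We now show that no steering is needed to obtain the same threshold. Fix $k$, $q\in(0,1)$ and $t>0$. Let all clusters have size $m=n/k$, and let
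$$B=q\,\mathbf 1\mathbf 1^T+\alpha I,\qquad \alpha=\sqrt{4t\,q(1-q)\log n/m}.$$
For every $t'<t$, this model is $t'$-separated when $n$ is large.

**Theorem 14.** *Let $1\le\ell\le k-2$, and let $F$ be a uniformly random $k\times\ell$ frame. The probability that $\mathbf{Cluster}_\ell$ makes at least one split tends to*
$$\Pr\big[\operatorname{gap}(F)^2>2/t\big].$$
*This limit is less than $1$ for every $t<\kappa(k,\ell)$. For $k=3$ and $\ell=1$, the probability of exact recovery tends to*
$$\begin{cases}0,&t\le4/3,\\[2pt] 2-\dfrac6\pi\arcsin\dfrac1{\sqrt t},&4/3\le t\le4,\\[6pt] 1,&t\ge4.\end{cases}$$

### 7.2 Related work

In this model $t=1$ is the information-theoretic threshold for exact recovery (see [19]), and $\textbf{Cluster}_{k-1}$ attains it by Theorem 1(a). It is known that a small random matrix governs how a repeated outlying eigenvalue splits. See Knowles and Yin [11] for deformed Wigner matrices and Tang [16] for block models. We prove the version needed for our centered matrix.

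### 7.3 Proof

Let $\theta=m\alpha=\Theta(\sqrt{n\log n})$, and let $U=(\mathbf u_1,\dots,\mathbf u_\ell)$ be computed at the first call. In this section, random $o(\cdot)$ terms are meant in probability.

**Lemma 15.** *We have $\lambda_j=(1+o(1))\theta$ for $j\le k-1$, and $G^TUU^TG$ converges in distribution to $FF^T$.*

*Proof.* Fix a $k\times(k-1)$ frame $H_0$ and put $H=GH_0$. Then $M=\theta HH^T+WJ$. The first claim follows from $\|W\|=o(\theta)$. By Wedin's theorem, the vectors $\mathbf y_j=H^T\mathbf u_j$, $j\le k-1$, are orthonormal up to $o(1)$. By the central limit theorem applied to $G^TWG$, the matrix $\Xi=H^TWH$ converges to a positive multiple of a matrix from the Gaussian orthogonal ensemble. We show that the $\mathbf y_j$ approximate its eigenvectors, in order.

Define
$$\mathcal W=\begin{pmatrix}0&JW\\WJ&0\end{pmatrix},\qquad\mathcal H=\begin{pmatrix}H&0\\0&H\end{pmatrix},\qquad N_i=\mathcal H^T\mathcal W^i\mathcal H.$$
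Fix $j\le k-1$, drop it from the notation, and let $\mathbf w=H^T\mathbf v$. The singular vector equations say that $(\lambda-\mathcal W)\binom{\mathbf u}{\mathbf v}=\theta\mathcal H\binom{\mathbf w}{\mathbf y}$. Hence
$$\frac\lambda\theta\binom{\mathbf y}{\mathbf w}=\sum_{i\ge0}\lambda^{-i}N_i\binom{\mathbf w}{\mathbf y},\qquad N_0=I,\quad N_1=\begin{pmatrix}0&\Xi\\\Xi&0\end{pmatrix}.\tag{6}$$

We first replace $N_i$ by its mean for $2\le i\le\log n$. Flipping one edge or loop $e$ changes $\mathcal W$ by $\pm D_e$. Here $\|D_e\|\le1$, and for all vectors $\mathbf g,\mathbf g'$,
$$\sum_e(\mathbf g^TD_e\mathbf g')^2\le C\|\mathbf g\|^2\|\mathbf g'\|^2,\qquad\sum_e\|D_e\mathbf g\|^2\le n\|\mathbf g\|^2.$$
Expand $(\mathcal W\pm D_e)^i-\mathcal W^i$ according to the first and last occurrence of $D_e$. This gives at most $i^2$ terms, of the forms
$$\pm\mathcal W^aD_e\mathcal W^{i-1-a}\qquad\text{and}\qquad\mathcal W^aD_e(\mathcal W\pm D_e)^{i-2-a-b}D_e\mathcal W^b.$$
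Put $\Gamma=\|W\|+\sqrt n$, and apply the two bounds above to the two forms respectively. The squared changes of any entry of $N_i$, summed over $e$, total at most $Ci^4\Gamma^{2i-2}$.

Lemma 4 gives $\mathbf E\,\Gamma^a\le(C\sqrt n)^a$ for $a\le2\log n$. So, by the Efron–Stein inequality,
$$\mathbf E\|N_i-\mathbf EN_i\|\le C^in^{(i-1)/2},\qquad\text{and also}\qquad\|\mathbf EN_i\|\le(C\sqrt n)^i.$$
It follows that $\sum_{2\le i\le\log n}(\theta/2)^{-i}\|N_i-\mathbf EN_i\|$ has expectation $O(\sqrt n/\theta^2)=o(1/\theta)$. The terms of (6) with $i>\log n$ also total $o(1/\theta)$, because $\|W\|/\lambda=o(1)$.

The model is invariant under permutations of the clusters. Thus each of the four blocks of $\mathbf EN_i$ has the form $H_0^T(aI+b\mathbf 1\mathbf 1^T)H_0=aI$. Uniformly for $\lambda\in[\theta/2,2\theta]$, we obtain
$$\sum_{i\ge2}\lambda^{-i}N_i=\begin{pmatrix}\phi_1I&\phi_2I\\\phi_2I&\phi_3I\end{pmatrix}+o(1/\theta).$$
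The $\phi_a$ are deterministic functions of $\lambda$. The bound on $\|\mathbf EN_i\|$ gives $\phi_a=o(1)$ and $\theta\phi_a'=o(1)$.

With $\chi=\lambda/\theta-\phi_2$, equation (6) becomes
$$(\chi-\Xi/\lambda)\mathbf y=(1+\phi_1)\mathbf w+o(1/\theta),\qquad(\chi-\Xi/\lambda)\mathbf w=(1+\phi_3)\mathbf y+o(1/\theta).$$
Eliminating $\mathbf w$, and using that $\Xi$ is bounded in probability, gives
$$\Xi\mathbf y=\psi(\lambda)\mathbf y+o(1),\qquad\psi=\tfrac\theta2\big(\chi^2-(1+\phi_1)(1+\phi_3)\big).$$
Since $\psi'(\lambda)=\lambda/\theta+o(1)>0$, we have $\psi(\lambda_1)\ge\dots\ge\psi(\lambda_{k-1})$.

So in any subsequential limit in distribution, $\mathbf y_1,\dots,\mathbf y_{k-1}$ is an ordered orthonormal eigenbasis of the limit of $\Xi$. That matrix has simple spectrum almost surely, and its law is orthogonally invariant. The span of its first $\ell$ eigenvectors is therefore uniformly distributed. Since $G^T\mathbf u_j=H_0\mathbf y_j$, the lemma follows. □

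*Proof of Theorem 14.* By Lemma 15, w.h.p. $d=\ell$ and $\Lambda=O(\rho)$. The centers $\mathbf c_r$ are the rows of $G^TU\operatorname{diag}(\lambda_1,\dots,\lambda_\ell)/\sqrt m$, and $\theta/\sqrt m=(\sqrt{2t}+o(1))\rho$. The gap is a continuous function of the Gram matrix, so
$$\operatorname{gap}(\mathbf c)/\rho\ \longrightarrow\ \sqrt{2t}\,\operatorname{gap}(F)\quad\text{in distribution.}$$
Half the squared distance between two rows of $F$ has the $\mathrm{Beta}(\frac\ell2,\frac{k-1-\ell}2)$ law. Hence $\operatorname{gap}(F)$ has no atoms, and Lemmas 8 and 12 give the stated limit. If $t<\kappa(k,\ell)$, the frames with $\operatorname{gap}(F)^2<2/t$ form a nonempty open set, which has positive measure.

Now let $k=3$ and $\ell=1$. Then $F$ is the projection of an equilateral triangle of side $\sqrt2$ on a uniformly random line. Its two spacings are $\sqrt2\sin(\pi/6\pm\varphi)$, with $\varphi$ uniform on $[0,\pi/6]$. So the limiting probability of a split is $\Pr[\sin(\pi/6+\varphi)>t^{-1/2}]$, which is the displayed function.

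This function is positive only when $t>4/3>\kappa(2,1)$. In that range, Lemmas 8, 9 and 11 show that w.h.p. a first split, if made, respects the clusters and is completed correctly. □

## 8 Conclusion

For a fixed number of equal clusters, recursive partitioning with $\ell$ eigenvectors needs exactly $\kappa(k,\ell)$ times the squared separation that projection needs.

Three questions remain open. First, when $k\gg\log n$, we do not know whether the term $k^4$ in Theorem 13 is necessary. Second, at degrees of order $\log n$ the noise no longer fills an ellipsoid, and the price may then depend on the edge probabilities. Third, we have determined $\kappa(k,\ell)$ only up to an absolute constant for $2\le\ell\le k-3$. Equally spaced points on three arms meeting at $120^\circ$ give $\kappa(k,2)\ge(1-o(1))k^3/27$, and it would be interesting to know whether this is optimal.
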